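\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\let\emptyset\varnothing
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\problembox}[3]{\par\medskip\noindent
\fbox{\parbox{0.96\linewidth}{\textbf{Problem:} #1\\[3pt]
\emph{Input:} #2\\ \emph{Output:} #3}}\par\medskip}

\title{Filter Minimization and Zipped Covers:\\ Both Directions from One Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Shell showed that minimizing a deterministic, single-outputting
combinatorial filter whose states are all reachable is equivalent to finding a
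minimum clique cover subject to zipper constraints. Their proof, like the usual
proof of the Paull--Unger theorem for incompletely specified machines, has one
argument for passing from covers to filters and another for passing back. This
paper gives a simpler proof in which one argument does both jobs. A single
inclusion between sets of states yields output simulation, covering, the clique
property and the zipper constraints. The proof applies unchanged to
multi-outputting filters. It uses the original constructions, with one necessary
correction: the filter built from a cover must be given just one initial state.
\end{abstract}

\section{Introduction}

A combinatorial filter is a finite transition system with which a robot turns
observations into outputs~\cite{lavalle}. Its states are the robot's memory, so
the smallest filter for a task measures how much the task forces the robot to
remember. Finding that filter is NP-hard~\cite{okane}. The main theorem of Zhang
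and Shell~\cite[Theorem~24]{zs} recasts the search, for deterministic
single-outputting filters without unreachable states, as a constrained covering
problem. Our aim is a simpler proof of that theorem.

A small scenario shows the idea. A robot with a lamp starts in a darkroom and
travels between it and a workshop, observing $a$ whenever it crosses the
doorway. The lamp must be off in the darkroom (state $d$) and on in the workshop
(state $w$). Once the closing bell $b$ has rung (state $h$), either setting will
do. Thus $a$ swaps $d$ and $w$ and fixes $h$, while $b$ sends $d$ and $w$ to
$h$. Two states suffice for the task: toggle the lamp on $a$ and ignore $b$. To
check this, write beside each of the two states the situations in which the
robot might then be:
\[
\textsf{off}:\ \{d,h\},\qquad \textsf{on}:\ \{w,h\}.
\]
The starting situation is listed at the starting state, each observation carries
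a list into the next state's list, and each output suits everything on its list.

This annotated filter contains two objects. Erasing the lists leaves a correct
filter, and erasing the transitions leaves a cover of $\{d,w,h\}$ of the kind
Zhang and Shell require. We show that both facts always follow from the three
checks just made, and for the same reason (Lemma~\ref{lem:main}). Each of the
two constructions in the theorem produces an annotated filter, so the theorem
then follows by counting.

\section{Preliminary Definitions and Problem Statement}

Only deterministic filters occur in the theorem, so we specialize the
definitions of~\cite{zs} to them.

\begin{definition}[deterministic filter]
A \emph{deterministic filter}, or \emph{filter}, is a tuple
$F=(V,v_0,Y,\tau,C,c)$ with a finite set of states $V=V(F)$, an initial state
$v_0$, observations $Y$, a partial transition function
$\tau:V\times Y\rightharpoonup V$, outputs $C$, and an output function
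$c:V\to 2^C\setminus\{\emptyset\}$. It is \emph{single-outputting} if every
$c(v)$ is a singleton.
\end{definition}

For a string $s\in Y^*$, write $vs$ for the state reached by tracing $s$ from
$v$. If a transition is missing on the way, $vs$ does not exist. We say that $s$
\emph{reaches} $v_0s$. For $U\subseteq V$, put
\[
Us=\{us : u\in U \text{ and } us \text{ exists}\}.
\]
Then $U(st)=(Us)t$, and $U\subseteq W$ implies $Us\subseteq Ws$.

Throughout, $F$ is the input filter and, as in~\cite{zs}, each of its states is
reached by some string. The letter $G$ denotes a filter over the same $Y$ and
$C$, with initial state $q_0$ and output function $c'$.

\begin{definition}[output simulating]
$G$ \emph{output simulates} $F$ if, whenever $v_0s$ exists, $q_0s$ exists and
$c'(q_0s)\subseteq c(v_0s)$.
\end{definition}

\problembox{Filter minimization}
{A deterministic filter $F$.}
{A \emph{minimal filter} for $F$: one that has the fewest states among the
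deterministic filters output simulating $F$.}

The problem is called \textsc{so-fm} for single-outputting inputs, and
\textsc{mo-fm} when states may have several outputs.

\section{Related work: Prior proofs of the correspondence}
\label{sec:related}

The correspondence between small machines and covers goes back to Paull and
Unger~\cite{pu}, who minimized incompletely specified sequential machines by
means of closed covers of compatible sets. Zipper constraints are their closure
condition in the language of filters. Abel and Reineke~\cite{ar} base a SAT
method on that theorem, Renkin et al.~\cite{renkin} extend it to set-valued
outputs, and Larrauri and Bloem~\cite{lb} prove a generalization for sequential
compositions. The usual proof has two halves. One traces a string through the
machine built from a cover, to show that the machine is correct. The other
starts from a correct machine and shows that the sets it induces are
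compatible, are closed, and cover the states.

Zhang and Shell follow this plan in four lemmas~\cite[Lemmas~20--23]{zs}. That
the induced sets are cliques is argued separately and informally, at the end of
their Section~3. The closest later treatment of filters is by Zhang, Rahmani,
Shell and O'Kane~\cite[Lemmas~1--3]{zrso}. They use an induction for language
inclusion, separate arguments for covering and closure, and a three-case
argument for output simulation. They dispense with the compatibility graph, so
the clique property would have to be added to recover the theorem of~\cite{zs}.

The ingredients of our proof are known. The three conditions in
Definition~\ref{def:annotation} are the initial-state, zipping and output
constraints of the programs in~\cite{zrso}, where it is also observed that the
first two imply covering. They describe a simulation relation in the sense of
Milner~\cite{milner}. Rot and Wi{\ss}mann~\cite{rw} characterize compatible
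states as those simulated by a common state. What we contribute is the
arrangement: the three conditions are made the hypothesis of \emph{both}
halves. The induction needed for the first half then proves the second half as
well, and the separate arguments for compatibility and covering disappear. The
classical proof is already short, so the saving over it is modest.

\section{The cover problem and its equivalence to \textsc{so-fm}}
\label{sec:main}

We first recall the cover problem and the two constructions. The proof occupies
Sections~\ref{sec:annotated} and~\ref{sec:correspondence}.

\subsection{Clique covers with zipper constraints}

\begin{definition}[compatibility]\label{def:compatible}
A set $U\subseteq V$ is \emph{compatible} if, for every string $s$ with
$Us\neq\emptyset$, the states of $Us$ have an output in common.
\end{definition}

For single-outputting $F$, the \emph{compatibility graph} joins $u$ and $w$ when
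$c(us)=c(ws)$ for every $s$ such that both $us$ and $ws$ exist. Singletons have
a common element exactly when they are pairwise equal, so the compatible sets
are exactly the cliques of this graph.

\begin{definition}[zipper constraint]\label{def:zipper}
A \emph{zipper constraint} is a pair $(U,Uy)$ of compatible sets, with $y\in Y$.
A collection of sets \emph{satisfies} it if, whenever some member contains $U$,
some member (possibly the same one) contains $Uy$.
\end{definition}

If $U$ is compatible then so is $Uy$, since $(Uy)s=U(ys)$. Hence every
compatible $U$ and every $y$ give a constraint. A \emph{zipped cover} is a
collection of nonempty compatible sets that has union $V$ and satisfies all
zipper constraints. It is \emph{minimum} if no zipped cover has fewer members.

\problembox{Minimum clique cover with zipper constraints (\textsc{mcczc})}
{The compatibility graph and zipper constraints of a single-outputting
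filter $F$.}
{A minimum zipped cover.}

\subsection{From covers to filters and back}

\begin{definition}[induced filter]\label{def:M}
Given a zipped cover $\K$, an \emph{induced filter} $M(F,\K)$ has one state $q$
for each member $K_q$ of $\K$, and:
\begin{enumerate}
\item its initial state is any one $q_0$ with $v_0\in K_{q_0}$;
\item if $K_qy\neq\emptyset$, the $y$-transition from $q$ leads to any one $r$
with $K_qy\subseteq K_r$, and otherwise $q$ has no $y$-transition;
\item its outputs are $c'(q)=\bigcap_{v\in K_q}c(v)$.
\end{enumerate}
\end{definition}

Here $q_0$ exists because $\K$ covers $V$, $r$ exists by the constraint
$(K_q,K_qy)$, and $c'(q)\neq\emptyset$ because $K_q$ is compatible. So
$M(F,\K)$ is a deterministic filter with $|\K|$ states.

\begin{definition}[induced cover]\label{def:Q}
Given a filter $G$ that output simulates $F$, put, for each state $q$ of $G$,
\[
K_q=\{v\in V:\text{some string reaches $v$ in $F$ and $q$ in $G$}\}.
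\]
The \emph{induced cover} $\Q(F,G)$ is the collection of the nonempty sets $K_q$.
\end{definition}

\subsection{Annotated filters}
\label{sec:annotated}

\begin{definition}[annotation]\label{def:annotation}
An \emph{annotation} of a filter $G$ assigns a set $K_q\subseteq V$ to each
state $q$ of $G$ so that, for all $q$ and all $y\in Y$,
\[
\text{(A1)}\ \ v_0\in K_{q_0},\qquad
\text{(A2)}\ \ K_qy\subseteq K_{qy},\qquad
\text{(A3)}\ \ c'(q)\subseteq c(v)\text{ for all }v\in K_q.
\]
Here and below, $K_{qs}$ stands for $\emptyset$ when $qs$ does not exist.
\end{definition}

\begin{lemma}\label{lem:main}
If a filter $G$ has an annotation, then $G$ output simulates $F$, and the
nonempty sets $K_q$ of the annotation form a zipped cover.
\end{lemma}

\begin{proof}
For every state $q$ and string $s$,
\begin{equation}\tag{$*$}\label{eq:star}
K_qs\subseteq K_{qs}.
\end{equation}
This is trivial for the empty string, and it passes from $s$ to $sy$ because
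$(K_qs)y\subseteq K_{qs}y\subseteq K_{qsy}$ by (A2). So, using (A3), whenever
$v\in K_qs$, the state $qs$ exists, $v\in K_{qs}$, and
$\emptyset\neq c'(qs)\subseteq c(v)$.

Since $c'(qs)$ does not depend on $v$, each $K_q$ is compatible. By (A1) we may
take $q=q_0$ and $v=v_0s$ whenever the latter exists. This says that $G$ output
simulates $F$ and, as every state of $F$ is reached, that the sets cover $V$.
Finally, if $U\subseteq K_q$ then $Uy\subseteq K_{qy}$, so $Uy$ lies in a member
of the cover (in any member, if $Uy$ is empty).
\end{proof}

\subsection{Correspondence of the optimal solutions}
\label{sec:correspondence}

\begin{theorem}\label{thm:main}
Let $F$ be a deterministic filter with all states reachable.
\begin{enumerate}
\item[(a)] If $\K$ is a minimum zipped cover, then every induced filter
$M(F,\K)$ is a minimal filter for $F$.
\item[(b)] If $G$ is a minimal filter for $F$, then $\Q(F,G)$ is a minimum
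zipped cover, and it has $|V(G)|$ members.
\end{enumerate}
In particular, for single-outputting $F$, each solution of \textsc{mcczc}
induces a solution of \textsc{so-fm}, and each solution of \textsc{so-fm}
induces a solution of \textsc{mcczc}.
\end{theorem}

\begin{proof}
Any zipped cover $\K$ annotates $M(F,\K)$: the three items of
Definition~\ref{def:M} give (A1), (A2) and (A3).

Any $G$ that output simulates $F$ is annotated by the sets of
Definition~\ref{def:Q}. The empty string gives (A1). Suppose $s$ reaches $v$ in
$F$ and $q$ in $G$. Output simulation at $s$ gives (A3). If $vy$ exists, output
simulation at $sy$ shows that $qy$ exists, and then $sy$ reaches $vy$ and $qy$.
This gives (A2).

By Lemma~\ref{lem:main}, therefore, $M(F,\K)$ output simulates $F$ and $\Q(F,G)$
is a zipped cover. Taking $G=F$ shows that both problems have solutions. For any
minimum $\K$ and any minimal $G$,
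\[
|\K|\le|\Q(F,G)|\le|V(G)|\le|V(M(F,\K))|=|\K|.
\]
Equality holds throughout, which proves (a) and (b).
\end{proof}

By (b), no set $K_q$ of a minimal filter is empty. Thus discarding empty sets in
Definition~\ref{def:Q}, which~\cite{zs} does not do, has no effect on the
theorem.

\begin{remark}[the initial state]
In~\cite[Definition~19]{zs}, \emph{every} clique containing $v_0$ becomes an
initial state. Read literally, this can violate determinism even for a minimum
cover. Consider
$v_0\xrightarrow{a}v_1\xrightarrow{b}v_2\xrightarrow{b}v_3$, where $v_3$ outputs
black and the other states output white. The states $v_1,v_2,v_3$ are pairwise
incompatible, so three cliques are needed. The cliques $\{v_0,v_1\}$,
$\{v_0,v_2\}$, $\{v_3\}$ form a zipped cover, since each has at most one
successor under each observation, and two of them contain $v_0$. One initial
state must therefore be chosen, as it is in~\cite{zrso}.
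Theorem~\ref{thm:main} holds for every choice.
\end{remark}

\section{Extending to \textsc{mo-fm}}

For multi-outputting filters, Zhang and Shell replace cliques by \emph{group
compatible} sets, which are the simplices of a complex, and they call the
resulting cover problem \textsc{gmczc}~\cite[Section~5]{zs}. They give no
separate proof of its correctness. Group compatibility is exactly
Definition~\ref{def:compatible}, and their generalized zipper constraints are
those of Definition~\ref{def:zipper}. The solutions of \textsc{gmczc} are thus
the minimum zipped covers, and Theorem~\ref{thm:main} applies as it stands.

\begin{corollary}
For a deterministic, possibly multi-outputting filter with all states reachable,
each solution of \textsc{gmczc} induces a solution of \textsc{mo-fm}, and each
solution of \textsc{mo-fm} induces a solution of \textsc{gmczc}.
\end{corollary}

\section{Conclusion}

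An output-simulating filter and a zipped cover are two parts of an annotated
filter, and either part can be completed to the whole. The inclusion
$K_qs\subseteq K_{qs}$ certifies both parts at once. The equivalence of the two
minimization problems, with one output per state or several, therefore needs
only one induction and one chain of inequalities.

\end{document}
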